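# Randomization Tests with Coordinate-Wise Knockoffs: The Price of Dropping Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate-wise knockoffs were introduced by Chi (2022) as negative controls for testing heteroskedasticity. They have the same conditional law as the feature they replace but, unlike model-X knockoffs, need not be exchangeable with it. We ask how much finite-sample validity then remains for the randomization test that swaps a feature with its knockoff in randomly chosen rows. If the feature enters the statistic through $K$ values, we prove that the test of nominal level $\alpha$ has size at most $5K\alpha^{1/(61K)}$. This holds for every statistic of the swapped sample, every sample size and every coordinate-wise knockoff. The order $1/K$ of the exponent is optimal. For additive statistics we determine the exponent exactly: it is $\log_2\{K/(K-1)\}$. We also find the exact worst-case size of a test that swaps whole blocks of rows, in which $\mathrm{lcm}(1,\dots,K)$ replaces $K$. For continuous features, no universal correction of the level exists. The main proof maps a fixed directed graph randomly into the sample space and bounds its acyclic sets by a rank argument.

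## 1 Introduction

Randomization tests allow an analyst to use any statistic, including the output of a random forest, and still obtain a valid P-value. Model-X knockoffs (Candès et al., 2018) owe their flexibility to the same principle: swapping a null feature with its knockoff leaves the law of the data unchanged. Chi (2022) observed that less is needed for his variance difference (VD) test. His coordinate-wise knockoff only has to reproduce the law of one feature given the others, which suffices to center the VD statistic. This paper studies whether it also suffices for randomization inference.

An example shows what is at stake. Suppose we wish to know whether a genotype, coded $0,1,2$, affects the variability of a trait. We are given one knockoff genotype per subject, produced by a generator that matches the conditional genotype frequencies. We score the sample, replace genotypes by their knockoffs in randomly chosen rows, and score it again. The generator may favor the moves $2\to1\to0\to2$ over their reversals. Every swapped sample then has the correct null law, but the original need not have a uniform rank among them. The asymmetry is present in every row, so one might expect the rejection probability to approach one for a suitable statistic as the sample grows.

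Formally, we use the model of Chi (2022),
$$
Y=m(\boldsymbol X)+\varepsilon\,\zeta(\boldsymbol X_{S^*}),\tag{1}
$$
where $\zeta>0$ and $\varepsilon$ is independent of $\boldsymbol X$. The null hypothesis is
$$
H_0:\ j\notin S^*.\tag{2}
$$
We seek the largest rejection probability of the swap test under (2), over all sample sizes, statistics and coordinate-wise knockoffs.

We obtain three results for a feature that enters through $K$ values. First, the failure suggested above does not occur. The worst-case size is bounded by a power of the nominal level, and the best exponent has order $1/K$ (Theorem 1). No lower bound on any probability is assumed. Second, for additive statistics, which include the VD score with an arbitrary function in place of its indicator, the exponent is exactly $\log_2\{K/(K-1)\}$ (Theorem 2). Third, swapping blocks of rows is exponentially worse in $K$ than swapping rows independently (Theorem 3).

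Earlier finite-sample results keep some form of exchangeability. Besag and Clifford (1989) restore it by running a Markov chain backward and then forward, and Chikina et al. (2017) assume reversibility. Ramdas et al. (2023) and Barber and Ramdas (2026) dispense with joint exchangeability at the cost of a factor of two, using a forward–backward structure. Such a structure is unavailable here, and Example 1 shows that no constant factor can suffice. Results without invariance are typically asymptotic (Romano, 1990; Paul and Kuchibhotla, 2026), require a small total departure from exchangeability (Barber et al., 2020), or concern self-normalized sums of variables with bounded asymmetry (Pinelis, 2007).

The closest probabilistic work is that of Hązła, Holenstein and Mossel (2018). For product couplings with equal marginals and positive diagonal, they bound from below the probability that both copies fall in the same set, with a triply exponential dependence on its measure. This addresses statistics with two values. A hitting bound, even a polynomial one, does not by itself address real-valued statistics. It shows that swapped samples return to the rejection region, but they could all return with a lower score. We have to produce directed cycles in that region.

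The use of rank to bound acyclic sets comes from work on Sperner capacity (Calderbank et al., 1993; Blokhuis, 1993). In our setting that work controls only the smallest possible P-value, $2^{-n}$. To obtain a bound free of $n$, we combine it with a reduction modulo a prime in the manner of Frankl and Wilson (1981) and an averaging argument in the manner of Varnavides (1959). Related eigenvalue calculations appear in Huang et al. (2020).

Section 2 defines the tests, Section 3 analyzes their sizes, and Section 4 their power. Proofs are in the Supplementary Material.

### 1.1 Notation

We write $\boldsymbol X_{-j}$ for $\boldsymbol X$ without its $j$th entry, $\mathbb Z_N$ for the integers modulo $N$, and $\mathbf 1_S$ for the indicator vector of a set $S$. Logarithms are natural unless a base is shown. For an integer $K\ge2$, let
$$
\gamma_K=\log_2\frac K{K-1},\qquad \Lambda_K=\mathrm{lcm}(1,\dots,K).
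$$
Note that $1/K\le\gamma_K\le2/K$.

## 2 Hypothesis testing procedures

### 2.1 Coordinate-wise knockoff features

**Definition 1** (Chi, 2022). A variable $\widetilde X_j$ is a coordinate-wise knockoff of $X_j$ when $(\boldsymbol X_{-j},\widetilde X_j)\overset d=(\boldsymbol X_{-j},X_j)$ and $\widetilde X_j\perp Y\mid\boldsymbol X$.

Let $\widehat m$ be a fixed centering function, for instance one trained on an independent sample. Let $c$ be a function with at most $K$ values. It may be the identity for a discrete feature, or the index of the interval determined by $K-1$ breaks. From i.i.d. observations, form
$$
\widehat\varepsilon_i=Y_i-\widehat m(\boldsymbol X_i),\qquad Z_i=(\widehat\varepsilon_i,\boldsymbol X_{i,-j}),\qquad U_i=c(X_{ij}),\qquad \widetilde U_i=c(\widetilde X_{ij}).
$$
Our size bounds use only the following property.

**Condition 1.** The triples $(Z_i,U_i,\widetilde U_i)$, $i\le n$, are independent. The variables $U_i$ and $\widetilde U_i$ take values in a common set of at most $K$ elements, and $(Z_i,U_i)\overset d=(Z_i,\widetilde U_i)$.

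**Lemma 1.** *Condition 1 holds under (1), (2) and Definition 1 if $m-\widehat m$ does not depend on the $j$th coordinate.*

This is a variant of Lemma 1 of Chi (2022).

**Remark 1.** The centering may be arbitrarily inaccurate in the other features, but it must remove the effect of $X_j$ on the mean. If that effect belongs to a known family, such as the additive effects of a discrete feature, one may maximize the P-value over the family. Our upper bounds on size remain valid for the maximized P-value.

### 2.2 Swap tests

For $\sigma\in\{0,1\}^n$, let $U^\sigma$ have $i$th entry $\widetilde U_i$ if $\sigma_i=1$ and $U_i$ otherwise. A *statistic* is any measurable real function $T(Z,u)$ of $Z=(Z_1,\dots,Z_n)$ and one column $u$. For example, it may be the importance of $u$ in a forest fitted to the squared residuals with a fixed seed. The *swap P-value* is
$$
p_T=2^{-n}\,\#\{\sigma:\ T(Z,U^\sigma)\ge T(Z,U)\}.\tag{3}
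$$
Its Monte Carlo version, based on independent uniform $\sigma^{(1)},\dots,\sigma^{(B)}$, is
$$
\widehat p_T=\frac{1+\#\{b:\ T(Z,U^{\sigma^{(b)}})\ge T(Z,U)\}}{B+1}.
$$
We call $T$ *additive* if $T(Z,u)=\sum_if_i(Z,u_i)$. The numerator of the VD statistic is $T(Z,U)-T(Z,\widetilde U)$ with $c(x)=\mathbf 1_{\{x\le a\}}$ and $f_i(Z,u_i)=n^{-1/2}\widehat\varepsilon_i^{\,2}u_i$.

We also consider the *block test*. It divides the rows into $k$ fixed nonempty blocks, and rejects if $T(Z,U)>T(Z,U^\sigma)$ for all $2^k-1$ nonzero $\sigma$ that are constant on blocks. Its nominal level is $2^{-k}$.

If $U_i$ and $\widetilde U_i$ are exchangeable given $Z_i$, all these tests have their nominal levels. For $K=2$ this follows from Condition 1, because equal marginals force $(0,1)$ and $(1,0)$ to have equal conditional probability. Thus, under Lemma 1, the single break of the VD test restores the exchangeability that Definition 1 omits. Our question begins at $K=3$.

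## 3 Analysis of the swap tests under the null

### 3.1 Examples of size inflation

In the following examples, $Y=\varepsilon$, $\widehat m=0$, and $X_j$ is independent of the other features. The set $I$ indexes the $r$ largest absolute residuals, with ties broken by index.

**Example 1.** Let $X_j$ be uniform on $\{0,\dots,K-1\}$, let $\widetilde X_j=X_j-1\bmod K$, and let $T=\sum_{i\in I}u_i$. If no $X_{ij}$ with $i\in I$ is zero, every swap in $I$ lowers $T$. Hence $p_T=2^{-r}$ with probability at least $(1-1/K)^r$. With $r=5$, the test of nominal level $0.05$ has size above $0.13$ for $K=3$, and above $0.95$ for $K=101$.

**Example 2.** Let $X_j$ be uniform on $[0,1)$, without discretization, and let $\widetilde X_j=X_j-\vartheta\bmod1$ for an irrational $\vartheta$. Write $\{\cdot\}$ for the fractional part. For a positive integer $h$, take $T=\sum_{i\in I}\{hu_i\}$. As in Example 1, $p_T=2^{-r}$ with probability at least $(1-\{h\vartheta\})^r$. Since $\{h\vartheta\}$ can be arbitrarily small, the worst-case size is one at every nominal level, for this single knockoff law.

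**Example 3.** It matters that $T$ sees only one column. In Example 1 with $K\ge3$, a score with access to both columns could count the rows whose second entry equals the first minus one, modulo $K$. Every swap lowers this count, so its P-value is always $2^{-n}$.

### 3.2 P-values and test sizes

Let $\mathsf S_K(\alpha)$ be the supremum of $\mathbb P(p_T\le\alpha)$ over all $n$, all laws satisfying Condition 1, and all statistics. Let $\mathsf S_K^{\rm add}(\alpha)$ be the supremum over additive statistics. All lower bounds below are realized in model (1) with i.i.d. rows.

**Theorem 1.** *For every $K\ge2$ and $\alpha\in(0,1)$,*
$$
\Big(1-\frac1K\Big)\alpha^{\gamma_K}\ \le\ \mathsf S_K^{\rm add}(\alpha)\ \le\ \mathsf S_K(\alpha)\ \le\ 5K\,\alpha^{1/(61K)}.\tag{4}
$$
*The upper bound also holds for $\widehat p_T$, for every $B$.*

In particular, $5K\,p_T^{1/(61K)}$ is a valid P-value for every statistic. Equivalently, the test
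$$
\text{reject (2) if }\quad p_T\le\{\alpha/(5K)\}^{61K}\tag{5}
$$
has size at most $\alpha$. Conversely, the lower bound in (4) shows that any threshold with this guarantee is at most $2\alpha^{1/\gamma_K}$. For $\alpha\le1/(5K)$, the best threshold therefore lies between $\alpha^{122K}$ and $2\alpha^{K/2}$.

For additive statistics, the exponent in Example 1 is the correct one.

**Theorem 2.** *Let $K\ge2$.*

*(a) Assume Condition 1 and let $D_i=f_i(Z,U_i)-f_i(Z,\widetilde U_i)$ for arbitrary measurable real functions $f_i$. Then*
$$
\mathbb E\prod_{i=1}^n\Big(\frac2{1+e^{-D_i}}\Big)^{\gamma_K}\le1.\tag{6}
$$
*No larger exponent has this property.*

*(b) For $\alpha\le1/2$ and $\ell=\log(1/\alpha)$,*
$$
\mathsf S_K^{\rm add}(\alpha)\le27\,\ell\,\exp\{-\gamma_K(\ell-7\sqrt\ell)\}.\tag{7}
$$
*Consequently $\mathsf S_K^{\rm add}(\alpha)=\alpha^{\gamma_K+o(1)}$ as $\alpha\to0$.*

Part (a) gives a test that needs neither resampling nor moment conditions: reject when the product in (6) is at least $1/\alpha$. For genotypes, $\gamma_3\approx0.585$. For $K=2$, the product is the Fisher-type e-variable for symmetry studied by Vovk and Wang (2024).

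**Theorem 3.** *For every $K\ge2$ and $k\ge1$, the supremum of the size of the block test, over all $n$, partitions into $k$ blocks, laws satisfying Condition 1 and statistics, equals $(1-1/\Lambda_K)^k$.*

Since $\log\Lambda_K\sim K$, the exponent linking nominal level to size is exponentially small in $K$ for the block test. The case $k=1$ describes the sign of a knockoff statistic $T(Z,U)-T(Z,\widetilde U)$. For a null genotype, it can be positive with probability arbitrarily close to $5/6$, and no more.

## 4 Test power analysis

The threshold in (5) is small, but the swap P-value is exponentially small under regular alternatives. Let $\sigma$ be uniform and independent of the data, and define the signal
$$
\theta=\mathbb E\,T(Z,U)-\mathbb E\,T(Z,U^\sigma).
$$

**Theorem 4.** *Suppose the rows are independent, $\theta>0$, and changing one pair $(Z_i,u_i)$ changes $T$ by at most $1/n$. For $\beta\in(0,1)$, test (5) has power at least $1-\beta$ whenever*
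$$
n\theta^2\ge122K\log(5K/\alpha)+2\log(2/\beta).
$$

For fixed $K$, the corrected test thus detects signals of order $n^{-1/2}$. The number of other features does not enter the bound.

## 5 Discussion

Coordinate-wise knockoffs support finite-sample randomization inference for arbitrary statistics once the feature is reduced to finitely many values. The necessary correction raises the level to a power of order $K$. The results concern a single given knockoff copy. If the reversed knockoff kernel can also be sampled, the construction of Besag and Clifford (1989) applies instead.

Three limitations remain. First, the constant $61$ makes (5) too conservative for routine use, and we have not found the exact exponent for arbitrary statistics when $K\ge3$. We conjecture that it is $\gamma_K$. Second, we do not treat a centering function whose dependence on $X_j$ is merely consistent. Third, one could randomize the difference $T(Z,U^\sigma)-T(Z,U^{\mathbf 1-\sigma})$. For additive $T$ this gives the P-value (3). For general $T$ it involves both columns, and Theorem 1 does not cover it.

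## References

- Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48, 1409–1431.
- Barber, R. F. and Ramdas, A. (2026). Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010.
- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76, 633–642.
- Blokhuis, A. (1993). On the Sperner capacity of the cyclic triangle. *J. Algebraic Combin.* 2, 123–124.
- Calderbank, A. R., Frankl, P., Graham, R. L., Li, W.-C. W. and Shepp, L. A. (1993). The Sperner capacity of linear and nonlinear codes for the cyclic triangle. *J. Algebraic Combin.* 2, 31–48.
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.
- Chi, C.-M. (2022). Testing for regression heteroskedasticity with high-dimensional random forests. arXiv:2212.02101.
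- Chikina, M., Frieze, A. and Pegden, W. (2017). Assessing significance in a Markov chain without mixing. *Proc. Natl. Acad. Sci.* 114, 2860–2864.
- Cîrtoaje, V. (2006). *Algebraic Inequalities: Old and New Methods.* GIL.
- Frankl, P. and Wilson, R. M. (1981). Intersection theorems with geometric consequences. *Combinatorica* 1, 357–368.
- Hązła, J., Holenstein, T. and Mossel, E. (2018). Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis*; arXiv:1509.06191.
- Huang, H., Klurman, O. and Pohoata, C. (2020). On subsets of the hypercube with prescribed Hamming distances. *J. Combin. Theory A* 171; arXiv:1812.05989.
- Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.
- Pinelis, I. (2007). Exact inequalities for sums of asymmetric random variables, with applications. *Probab. Theory Related Fields* 139, 605–635.
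- Ramdas, A., Barber, R. F., Candès, E. J. and Tibshirani, R. J. (2023). Permutation tests using arbitrary permutation distributions. *Sankhyā A* 85, 1156–1177.
- Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *J. Amer. Statist. Assoc.* 85, 686–692.
- Varnavides, P. (1959). On certain sets of positive density. *J. London Math. Soc.* 34, 358–360.
- Vovk, V. and Wang, R. (2024). Nonparametric e-tests of symmetry. *New England J. Statist. Data Sci.* 2, 261–270.

---

# Supplementary Material

Section A proves Theorems 1–4 and Section B proves Lemma 1. Section C contains three technical lemmas.

## A Proofs of theorems

### A.1 Reduction to cycles

A law on pairs from a $K$-element set with equal marginals is a mixture of uniform laws on the arcs of simple directed cycles, each of length at most $K$. Loops count as cycles of length one. Indeed, equality of the marginals allows any arc of positive mass to be continued by another, so the support contains a simple cycle. Subtract the smallest mass on that cycle from each of its arcs. This preserves equality of the marginals and shrinks the support, so repetition gives the decomposition.

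Under Condition 1, the pairs $(U_i,\widetilde U_i)$ are independent given $Z$, and each has equal conditional marginals. We condition on $Z$ and on the mixture component of each row. It then suffices to prove the upper bounds in Theorems 1–3 when
$$
U=x\ \text{ is uniform on }\ \Omega=\prod_{i=1}^n\mathbb Z_{L_i},\qquad 1\le L_i\le K,\qquad U^\sigma=x+\sigma,\tag{A.1}
$$
and $T$ is a fixed function on $\Omega$. In this setting,
$$
p_T(x)=\mathbb P_\sigma\{T(x+\sigma)\ge T(x)\}.
$$

### A.2 Proof of Theorem 1

The lower bound follows from Example 1 with $r=\lceil\log_2(1/\alpha)\rceil$.

For the upper bound, assume (A.1). Let $A=\{x:p_T(x)\le\alpha\}$ and $\mu=|A|/|\Omega|$. For a prime $q$ to be chosen, put
$$
N=3K,\qquad k=\lfloor3Nq/2\rfloor.
$$
Let $\Gamma$ be the directed graph on $\mathbb Z_N^k$ with arcs $u\to u+\mathbf 1_S$ for $|S|=Nq$. Its out-degree is $d=\binom k{Nq}$.

Lemma 3 provides a random map $\Psi:\mathbb Z_N^k\to\Omega$ under which the endpoints of every arc have the law of $(x,x+\sigma)$. Define
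$$
V=\{u:\ T(\Psi(v))<T(\Psi(u))\text{ for every arc }u\to v\}.
$$
For each $u$, a union bound gives
$$
\mathbb P(u\in V)\ge\mathbb P\{\Psi(u)\in A\}-\sum_{v:\,u\to v}\mathbb P\{\Psi(u)\in A,\ T(\Psi(v))\ge T(\Psi(u))\}\ge\mu(1-d\alpha),
$$
because each summand equals $\mathbb E[\mathbf 1_{\{x\in A\}}p_T(x)]\le\mu\alpha$. The set $V$ contains no directed cycle, since $T\circ\Psi$ strictly decreases along its arcs. Lemma 2 therefore yields
$$
\mu(1-d\alpha)\le N\,\mathbb P\{\mathrm{Bin}(k,1/N)<q\}.\tag{A.2}
$$

We now estimate both sides. First,
$$
d\le3^k2^{-Nq}\le\exp\{3Kq(\tfrac32\log3-\log2)\}\le e^{2.87Kq}.
$$
Next, $k/(3N)\ge q/2-1/36$. Markov's inequality applied to $(2/3)^{\mathrm{Bin}(k,1/N)}$ gives
$$
\mathbb P\{\mathrm{Bin}(k,1/N)\le q-1\}\le(3/2)^{q-1}e^{-k/(3N)}\le0.7\,e^{-0.0945q}.
$$
Let $Q=\log\{1/(2\alpha)\}/(2.87K)$. If $Q\ge2$, Bertrand's postulate gives a prime $q\in(Q/2,Q]$. Then $d\alpha\le1/2$, and (A.2) implies
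$$
\mu\le4.2K\,e^{-0.04725Q}.
$$
This also holds for $Q<2$, when the right side exceeds one. With $c_0=0.04725/2.87>1/61$, we obtain
$$
\mu\le4.2K(2\alpha)^{c_0/K}\le5K\alpha^{1/(61K)}.
$$

For the Monte Carlo version, represent the $B$ exceedance indicators as $\mathbf 1_{\{W_b\le p_T\}}$, where the $W_b$ are independent uniform variables, independent of the data. Let $s=\lfloor\alpha(B+1)\rfloor$. If $s=0$, the test never rejects. Otherwise, $\widehat p_T\le\alpha$ is equivalent to $p_T<W_{(s)}$. Since $\mathbb EW_{(s)}=s/(B+1)\le\alpha$, Jensen's inequality gives
$$
\mathbb P(\widehat p_T\le\alpha)\le5K\,\mathbb E\,W_{(s)}^{1/(61K)}\le5K\alpha^{1/(61K)}.\qquad\square
$$

### A.3 Proof of Theorem 2

Write $\gamma=\gamma_K$ and assume (A.1). The variables $D_i=f_i(x_i)-f_i(x_i+1)$ are independent, and each is uniform on a list of at most $K$ numbers with sum zero. Lemma 4 proves (6).

For sharpness, take $n=1$ in Example 1 and $f_1(Z,u)=\lambda u$. As $\lambda\to\infty$, the expectation with exponent $\gamma'>0$ tends to $(1-1/K)2^{\gamma'}$. This exceeds one when $\gamma'>\gamma$.

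For part (b), we may assume $\ell\ge49$, since otherwise the right side of (7) exceeds one. For $\lambda\ge0$, put
$$
S=\sum_i\sigma_iD_i,\qquad M(\lambda)=\mathbb E_\sigma e^{-\lambda S}=\prod_i\frac{1+e^{-\lambda D_i}}2.
$$
Then $p_T=\mathbb P_\sigma(S\le0)$. By part (a),
$$
\mathbb E\,M(\lambda)^{-\gamma}\le1\quad\text{for each fixed }\lambda.\tag{A.3}
$$
We show that a small P-value forces $M(\lambda)$ to be small at some point of a deterministic grid.

*Step 1: a reverse Chernoff bound.* Fix the $D_i$. Let $\mathbb P_\lambda$ have density $e^R$ with respect to $\mathbb P_\sigma$, where $R=-\lambda S-\log M(\lambda)$. The $\sigma_i$ remain independent under $\mathbb P_\lambda$, and
$$
I(\lambda):=\mathbb E_\lambda R=\sum_i\psi(\lambda|D_i|),\qquad \psi(t)=\tfrac t2\tanh\tfrac t2-\log\cosh\tfrac t2.
$$
The function $\psi$ increases from $0$ to $\log2$, with derivative $(t/4)\operatorname{sech}^2(t/2)$. Since $\operatorname{sech}$ decreases on $[0,\infty)$, we have $\psi(t)\ge(t^2/8)\operatorname{sech}^2(t/2)$. Hence
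$$
\operatorname{Var}_\lambda R=\sum_i\frac{\lambda^2D_i^2}4\operatorname{sech}^2\frac{\lambda D_i}2\le2I(\lambda).
$$

Suppose $p_T\le e^{-\ell}$ and $I(\lambda)\le\ell-3\sqrt\ell$. By Chebyshev's inequality, the event $E=\{|R-I(\lambda)|\le2\sqrt\ell\}$ has $\mathbb P_\lambda(E)\ge1/2$. Therefore
$$
\mathbb P_\sigma(E)\ge\tfrac12e^{-I(\lambda)-2\sqrt\ell}>e^{-\ell}\ge\mathbb P_\sigma(S\le0).
$$
Some $\sigma\in E$ must have $S>0$. Evaluating $R$ there gives
$$
-\log M(\lambda)=R+\lambda S\ge I(\lambda)-2\sqrt\ell.\tag{A.4}
$$

*Step 2: the grid.* We now let the $D_i$ be random. We use two standard Chernoff bounds for a sum $W$ of independent $[0,1]$-valued variables:
$$
\mathbb P(W\le\tfrac12\mathbb EW)\le e^{-\mathbb EW/8},\qquad \mathbb P(W\ge h)\le(e\eta/h)^h\quad\text{if }\mathbb EW\le\eta<h.
$$
Since $p_T\ge2^{-\#\{i:D_i\ne0\}}=e^{-I(\infty)}$, the event $p_T\le e^{-\ell}$ implies $I(\infty)\ge\ell$.

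If $\mathbb EI(\infty)>8\ell$, choose $\bar\lambda$ with $\mathbb EI(\bar\lambda)=8\ell$. Then $\mathbb P\{I(\bar\lambda)<\ell\}\le e^{-\ell}$. Otherwise, choose $\bar\lambda$ so large that $I(\bar\lambda)\ge I(\infty)-1$ on all of the finite space $\Omega$. In both cases $\mathbb EI(\bar\lambda)\le8\ell$ and
$$
\mathbb P\{p_T\le e^{-\ell},\ I(\bar\lambda)<\ell-1\}\le e^{-\ell}.\tag{A.5}
$$

Let $\eta=e^{-\gamma\sqrt\ell}$ and $J=\lceil8\ell/\eta\rceil\le9\ell/\eta$. By continuity, there are points $0=\lambda_0\le\dots\le\lambda_J=\bar\lambda$ such that $\mathbb EI$ increases by at most $\eta$ between consecutive points. Each increment of $I$ is a sum of independent $[0,1]$-valued variables, so
$$
\mathbb P\Big\{\max_{s<J}\,[I(\lambda_{s+1})-I(\lambda_s)]\ge\sqrt\ell\Big\}\le J\eta^{\sqrt\ell}=Je^{-\gamma\ell}.\tag{A.6}
$$

*Step 3: conclusion.* Suppose $p_T\le e^{-\ell}$ and neither of the events in (A.5) and (A.6) occurs. The last grid point with $I(\lambda_s)\le\ell-3\sqrt\ell$ has $s<J$ and $I(\lambda_s)\ge\ell-4\sqrt\ell$. By (A.4), it satisfies $-\log M(\lambda_s)\ge\ell-6\sqrt\ell$. Markov's inequality and (A.3) now give
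$$
\mathbb P(p_T\le e^{-\ell})\le e^{-\ell}+Je^{-\gamma\ell}+Je^{-\gamma(\ell-6\sqrt\ell)}\le27\ell\,e^{-\gamma(\ell-7\sqrt\ell)}.
$$
This is (7). The last assertion follows from (7) and the lower bound in (4). $\square$

### A.4 Proof of Theorem 3

Write $N=\Lambda_K$, and let $b(i)$ be the block of row $i$. The upper bound is the rank argument for Sperner capacity. Under (A.1), define
$$
\Psi_i(u)=x_i+u_{b(i)}\bmod L_i,\qquad u\in\mathbb Z_N^k.
$$
This is well defined because $L_i$ divides $N$. Let $V$ be the set of $u$ such that the block test rejects at $\Psi(u)$.

Let $C$ be the matrix of the cyclic shift on $\mathbb Z_N$, and let $M=(\mathrm{Id}-C)^{\otimes k}$. This matrix has rank $(N-1)^k$ and unit diagonal. Its other nonzero entries are at the positions $(u,u+\mathbf 1_S)$ with $S\ne\emptyset$. When $V$ is ordered by $T\circ\Psi$, the principal submatrix on $V$ is triangular. Hence $|V|\le(N-1)^k$. Each $\Psi(u)$ is uniform on $\Omega$, so averaging over $x$ bounds the size by $(1-1/N)^k$.

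For the lower bound, take $Y=\varepsilon$ and $\widehat m=0$. Let a second feature $X_l$ be uniform on $\{1,\dots,K\}$. Given $X_l$, let $X_j$ be uniform on $\{0,\dots,X_l-1\}$, and set $\widetilde X_j=X_j+1\bmod X_l$. As the blocks grow, each contains all values of $X_l$ with probability tending to one. This event is determined by $Z$.

On this event, swapping block $b$ permutes its configurations, and every orbit has length $N$. Number the points of each orbit consecutively by $\tau_b\in\{0,\dots,N-1\}$. Given $Z$, the $\tau_b$ are independent and uniform. With $T=-\sum_b\tau_b$, the test rejects whenever no $\tau_b$ equals $N-1$. This has conditional probability $(1-1/N)^k$. $\square$

### A.5 Proof of Theorem 4

Both $T(Z,U)$ and $T(Z,U^\sigma)$ are functions of $n$ independent rows with bounded differences $1/n$. If $T(Z,U^\sigma)\ge T(Z,U)$, then either the former exceeds its mean by at least $\theta/2$, or the latter falls below its mean by at least $\theta/2$. McDiarmid's inequality gives
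$$
\mathbb E\,p_T=\mathbb P\{T(Z,U^\sigma)\ge T(Z,U)\}\le2e^{-n\theta^2/2}.
$$
By Markov's inequality, test (5) fails to reject with probability at most $2(5K/\alpha)^{61K}e^{-n\theta^2/2}\le\beta$. $\square$

## B Proof of Lemma 1

The error $\varepsilon$ is a function of $(\boldsymbol X,Y)$, so it is independent of $\widetilde X_j$ given $\boldsymbol X$. It is also independent of $\boldsymbol X$, and hence of $(\boldsymbol X,\widetilde X_j)$. Definition 1 then gives
$$
(\varepsilon,\boldsymbol X_{-j},X_j)\overset d=(\varepsilon,\boldsymbol X_{-j},\widetilde X_j).
$$
Under the assumptions of the lemma, $Y-\widehat m(\boldsymbol X)$ is a function of $(\varepsilon,\boldsymbol X_{-j})$. Condition 1 follows. $\square$

## C Additional technical lemmas

### C.1 Lemma 2 and its proof

**Lemma 2.** *Let $N\ge2$, let $q$ be prime, and let $Nq\le k<2Nq$. Let $\Gamma$ be the directed graph on $\mathbb Z_N^k$ with arcs $u\to u+\mathbf 1_S$ for $|S|=Nq$. If $V\subset\mathbb Z_N^k$ contains no directed cycle of $\Gamma$, then*
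$$
|V|/N^k\le N\,\mathbb P\{\mathrm{Bin}(k,1/N)<q\}.
$$

*Proof.* Define an integer matrix $M$ indexed by $\mathbb Z_N^k$ by
$$
M(u,u+\mathbf 1_S)=(-1)^{|S|}(1-w^{q-1})\quad\text{if }|S|=Nw\text{ for an integer }w\ge0,
$$
with all other entries zero. Its diagonal entries equal one. By Fermat's little theorem, $1-w^{q-1}\equiv0\pmod q$ unless $q$ divides $w$. Since $w<2q$, the only off-diagonal entries that are nonzero modulo $q$ are those on arcs of $\Gamma$.

Order $V$ so that all its arcs point in one direction. The principal submatrix on $V$ is then triangular modulo $q$, with unit diagonal. Its determinant is congruent to one modulo $q$ and so is nonzero. Thus $|V|\le\operatorname{rank}_{\mathbb C}M$.

Let $\omega=e^{2\pi\mathrm i/N}$. The characters $u\mapsto\omega^{\langle\xi,u\rangle}$, $\xi\in\mathbb Z_N^k$, diagonalize $M$. The eigenvalue at $\xi$ is $\sum_w(1-w^{q-1})c_w$, where $c_w$ is the coefficient of $z^{Nw}$ in
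$$
G_\xi(z)=\prod_{l=1}^k(1-\omega^{\xi_l}z).
$$
Suppose every residue occurs at least $q$ times in $\xi$. Then $(1-z^N)^q$ divides $G_\xi$. Keeping only the powers of $z$ divisible by $N$, we see that $(1-y)^q$ divides $\sum_wc_wy^w$. Applying $(y\,d/dy)^s$ at $y=1$ gives $\sum_wc_ww^s=0$ for $0\le s<q$. The eigenvalue is therefore zero.

The rank of $M$ is thus at most the number of $\xi$ in which some residue occurs fewer than $q$ times. A union bound over the $N$ residues completes the proof. $\square$

### C.2 Lemma 3 and its proof

The construction below lets each row pause during a circuit of length $N$. This allows a single $N$ of order $K$ to serve all cycle lengths, and avoids the least common multiple in Theorem 3.

**Lemma 3.** *Assume (A.1). Let $q$ be prime, $N=3K$ and $k=\lfloor3Nq/2\rfloor$, and let $\Gamma$ be as in Lemma 2. There is a random map $\Psi:\mathbb Z_N^k\to\Omega$ such that, for every arc $u\to v$,*
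$$
(\Psi(u),\Psi(v))\overset d=(x,x+\sigma),
$$
*where $x$ and $\sigma$ are independent and uniform on $\Omega$ and $\{0,1\}^n$.*

*Proof.* Let $N_i=L_i\lfloor N/L_i\rfloor$. Since $\lfloor N/L_i\rfloor\ge3$, we have $3N/4<N_i\le N$. Define $h_i:\mathbb Z_N\to\mathbb Z_{L_i}$ by
$$
h_i(a)=\min(a,N_i)\bmod L_i,\qquad a=0,\dots,N-1.
$$
Because $L_i$ divides $N_i$, the identity $h_i(a+1)-h_i(a)=\mathbf 1_{\{a<N_i\}}$ holds in $\mathbb Z_{L_i}$ for every $a$, including $a=N-1$.

Draw the following variables independently of one another and across $i$:

- $z_i$ uniform on $\mathbb Z_{L_i}$;
- $b_i$ uniform on $\{1,\dots,k\}$;
- $s_i$ uniform on $\mathbb Z_N$;
- $\eta_i$ Bernoulli with mean $k/(2qN_i)$, which is less than one.

Put $\Psi_i(u)=z_i+\eta_ih_i(u_{b_i}+s_i)$. Along the arc $u\to u+\mathbf 1_S$, the $i$th coordinate increases by
$$
\sigma_i=\eta_i\,\mathbf 1_{\{b_i\in S\}}\,\mathbf 1_{\{(u_{b_i}+s_i)\bmod N<N_i\}}.
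$$
This is a Bernoulli variable with mean
$$
\frac k{2qN_i}\cdot\frac{Nq}k\cdot\frac{N_i}N=\frac12.
$$
Because of $z_i$, the variable $\Psi_i(u)$ is uniform and independent of $\sigma_i$. The coordinates are independent, which proves the lemma. $\square$

### C.3 Lemma 4 and its proof

Inequalities of the following type are known in the literature on elementary inequalities; see Cîrtoaje (2006). We include a proof.

**Lemma 4.** *If $1\le L\le K$ and $d_1+\dots+d_L=0$, then*
$$
\frac1L\sum_{a=1}^L\Big(\frac2{1+e^{-d_a}}\Big)^{\gamma_K}\le1.
$$

*Proof.* The case $L=1$ is trivial. For $L\ge2$, Jensen's inequality allows us to replace $\gamma_K$ by $\gamma=\gamma_L\ge\gamma_K$. Put $r=L-1$ and $\phi(t)=(1+e^{-t})^{-\gamma}$. Since $L2^{-\gamma}=r$, the claim becomes $\sum_a\phi(d_a)\le r$. For $r=1$ this is an identity, so assume $r\ge2$. Then $\gamma<1<r\gamma$.

Along any sequence tending to infinity in the hyperplane $\sum_ad_a=0$, the smallest coordinate tends to $-\infty$. The upper limit of $\sum_a\phi(d_a)$ is then at most $r$. If the claim failed, the sum would therefore attain a maximum greater than $r$.

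We have
$$
(\log\phi')'(t)=-1+\frac{1+\gamma}{1+e^t}.
$$
Thus $\phi$ is strictly convex on $(-\infty,\log\gamma)$ and strictly concave on $[\log\gamma,\infty)$. At a maximum, at most one coordinate lies in the first interval, and those in the second are equal. Up to order, the maximizer is therefore $(s,\dots,s,-rs)$ for some $s\ge0$.

Let $F(s)=r\phi(s)+\phi(-rs)$, so that $F(0)=F(\infty)=r$. The derivative $F'$ has the sign of
$$
H(s)=\log\phi'(s)-\log\phi'(-rs).
$$
Direct calculation gives $H(0)=0$ and
$$
H'(0)=\frac{(1+r)(\gamma-1)}2<0,\qquad H'(\infty)=r\gamma-1>0,
$$
$$
H''(s)=\frac{1+\gamma}4\Big\{r^2\operatorname{sech}^2\frac{rs}2-\operatorname{sech}^2\frac s2\Big\}.
$$
The ratio $\cosh(rs/2)/\cosh(s/2)$ increases from $1$ to $\infty$. Hence $H'$ first increases and then decreases to a positive limit, so it changes sign exactly once, from negative to positive. The same is then true of $H$ on $(0,\infty)$. It follows that $F$ first decreases and then increases. Thus $F\le r$, a contradiction. $\square$
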